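# Near-linear mixing and exact efficiency of the non-reversible sampler for well-specified univariate Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascolani, Manildo and Zanella introduced a non-reversible sampler for the allocations of a Bayesian mixture. Their scaling limits under the prior suggest that it needs $O(n)$ steps where the marginal Gibbs sampler needs $O(n^2)$. We study the comparison in the presence of data, for univariate Gaussian mixtures with known variance, unknown weights and means, exchangeable conjugate priors, and a fixed, correctly specified number $K$ of components.

For every true mixture if $K=2$, and for Lebesgue almost every one if $K\ge3$, the following holds with high probability. The worst-case mixing time on partitions of the lazy non-reversible sampler lies between constant multiples of $n\log n$ and $n\log^2n$. That of the marginal Gibbs sampler has exact order $n\log n$, so lifting improves it by at most a constant factor. No minimum separation or warm start is assumed. The upper bounds come from a logarithmic Sobolev inequality with several levels, which tolerates saddle points and is stable under comparison of Dirichlet forms.

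For every true mixture we also compute the exact limit of the rescaled asymptotic variance of additive statistics. For $K=2$, the gain over marginal Gibbs is at most $1/(2w_1w_2\varepsilon)$, where $w_1,w_2$ are the true weights and $\varepsilon$ is the total variation distance between the components. This bound is asymptotically attained as $\varepsilon\to0$.

**Key words:** MCMC, lifted Markov chains, mixing times, log-Sobolev inequalities, total positivity, asymptotic variance

## 1 Introduction

### 1.1 Bayesian finite mixture models

Fix $K\ge2$ and $\alpha,\tau>0$, and let $\phi$ be the standard normal density. We consider the model
$$
Y_i\mid w,\theta\overset{\rm iid}\sim\sum_{k=1}^Kw_k\phi(\cdot-\theta_k),\qquad\theta_k\overset{\rm iid}\sim N(0,1/\tau),\qquad w\sim{\rm Dir}(\alpha,\dots,\alpha).
$$
Any known variance and any prior mean reduce to this case by an affine change of variable.

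Write $\vartheta=(w,\theta)$, $G=\sum_kw_k\delta_{\theta_k}$ and $q_G=G*\phi$. Let $c\in[K]^n$ be the allocations, $n_k$ the cluster sizes, and $\pi$ the posterior of $(c,\vartheta)$. Given $\vartheta$, the allocations are independent, with
$$
\pi(c_i=k\mid\vartheta)=\rho_k(Y_i),\qquad\rho_k(y)=w_k\phi(y-\theta_k)/q_G(y).
$$

Throughout, the data are i.i.d. from $q_*=q_{G^*}$, where the true parameter $\vartheta^*$ has positive weights and distinct means $\theta_1^*<\dots<\theta_K^*$. "With high probability" refers to the data, as $n\to\infty$. The letter $C$ denotes constants that may depend on $\vartheta^*$ and the other fixed parameters, but not on $n$.

### 1.2 The three samplers

The marginal Gibbs kernel $P_{\rm MG}$ redraws a uniformly chosen $c_i$ from $\pi(c_i\mid c_{-i})$. Ascolani, Manildo and Zanella (2025), henceforth AMZ, propose two alternatives. Both select a pair $k<k'$ with probability $(n_k+n_{k'})/((K-1)n)$ and orient it as $k_-\to k_+$. A uniform point $i$ of cluster $k_-$ is then moved to $k_+$ with probability
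$$
\min\left\{1,\ \frac{n_{k_-}}{n_{k_+}+1}\,\frac{\pi(c_i=k_+\mid c_{-i})}{\pi(c_i=k_-\mid c_{-i})}\right\}.
$$
An empty source cluster counts as a rejection.

The reversible kernel $P_{\rm R}$ orients the pair by a fair coin. The lifted kernel $\bar P$ stores an orientation $v_{kk'}\in\{\pm1\}$ for each pair, with $+1$ meaning $k\to k'$, and reverses it upon rejection. The non-reversible sampler is $P_{\rm NR}=F\bar PF$, where $F$ redraws $v$ uniformly with probability $\xi/n$ and $\xi>0$ is fixed. The lazy versions are $Q_{\rm R}=(I+P_{\rm R})/2$ and $Q_{\rm NR}=(I+P_{\rm NR})/2$.

AMZ show that $\bar P$ and $P_{\rm NR}$ preserve $\pi\otimes{\rm Unif}$. In the proof of their Theorem 1 they also show that
$$
P_{\rm R}(c,c')\ge P_{\rm MG}(c,c')/(2K-2),\qquad c\ne c'.\tag{1}
$$

We write the state as $z=(z_0,\dots,z_n)=(v,c_1,\dots,c_n)$, omitting $z_0$ when there are no velocities, and keep the symbol $\pi$ for its law. A relabelling permutes the clusters and carries the orientations along. Functions unchanged by relabelling, and kernels commuting with it, are called *symmetric*. All the kernels above are symmetric.

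With $[c]$ the partition induced by $c$, define
$$
t_{\rm mix}(P)=\min\Big\{t:\ \max_z\big\|\mathbb P_z([c^{(t)}]\in\cdot)-\pi([c]\in\cdot)\big\|_{\rm TV}\le1/4\Big\}.
$$

### 1.3 Illustrative example

AMZ open with data from $0.9N(0.9,1)+0.1N(-0.9,1)$, on which $P_{\rm NR}$ converges visibly faster than $P_{\rm MG}$. Their time scales $n$ and $n^2$ are derived for an uninformative likelihood, and their general comparison concerns chains started in stationarity. This leaves open how long either sampler takes to converge on this posterior, and whether the gain grows with $n$.

Our results cover this example. From every starting point, $P_{\rm MG}$ mixes within $O(n\log n)$ steps and $Q_{\rm NR}$ within $O(n\log^2n)$ steps. From some starting points, each needs at least order $n\log n$. For additive statistics such as cluster sizes, the asymptotic variance of $P_{\rm MG}$ divided by that of $P_{\rm NR}$ converges to an explicit limit, which is below $8.8$.

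### 1.4 Related literature

**Sampling from mixture posteriors.** Tosh and Dasgupta (2014) give instances on which the marginal Gibbs sampler is slow. Kumar et al. (2026) construct a polynomial-time sampler in high dimension, by first locating the posterior mode with an estimator. Our treatment of a neighbourhood of the truth uses the same two ingredients as theirs, local curvature and conditional independence. Jonasson (2026) obtains $n\log n$ asymptotics for mean-field chains whose drift has a single zero, with applications to multinomial mixtures. In our setting the chain may start at, or pass through, saddles where clusters coincide or are empty.

**The likelihood surface.** With fixed equal weights, the population likelihood can have bad local maxima (Jin et al., 2016). With free weights in one dimension, population EM converges from every non-degenerate start (arXiv:2612.34252). We claim no novelty for the absence of traps expressed by Lemma 1, whose proof uses classical zero counting (Karlin, 1968; Lindsay and Roeder, 1997). Leaving a critical point by splitting a component appears in Fukumizu et al. (2002).

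**Comparison of mixing times.** Lifting goes back to Diaconis et al. (2000). A bound such as (1) does not in general transfer total variation mixing times (Ding and Peres, 2013). It does transfer log-Sobolev and spectral profile bounds (Diaconis and Saloff-Coste, 1996; Goel et al., 2006), but these charge the slow rate at a saddle to all smaller scales of probability. Theorem 2 charges it only to a short window.

Our proofs also borrow from the analysis of Poincaré inequalities near saddles (Menz and Schlichting, 2014), and from log-Sobolev inequalities with exponent close to one (Mossel et al., 2013).

### 1.5 Structure of the paper

Section 2 states two functional inequalities for the posterior. Section 3 deduces the mixing times, and Section 4 computes the limiting asymptotic variances. Appendix A contains three general lemmas, Appendix B the estimates on the posterior, and Appendix C the proofs of the main results.

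## 2 Functional inequalities for the posterior

### 2.1 Stationary points

Define the population log-likelihood and its gradient function by
$$
L(G)=\int q_*\log q_G,\qquad D_G(t)=\int\phi(y-t)\frac{q_*(y)}{q_G(y)}\,dy.
$$
A measure with exactly $j\le K$ atoms is *stationary* if $D_G=1$ and $D_G'=0$ at each atom. Equivalently, it is a critical point of $L$ on the manifold of $j$-atom measures. A stationary measure other than $G^*$ is called a *saddle*.

**Lemma 1.** *A saddle $G$ has fewer than $K$ atoms, all in $(\theta_1^*,\theta_K^*)$. It satisfies $D_G''>0$ at its atoms, $D_G>1$ elsewhere, and $D_G(t)\to\infty$ as $|t|\to\infty$. For each $j$, the saddles with exactly $j$ atoms form a compact set.*

Call $\vartheta^*$ *non-degenerate* if, at every saddle with $j$ atoms, the Hessian of $L$ on the manifold of $j$-atom measures is invertible.

**Lemma 2.** *Lebesgue almost every $\vartheta^*$ is non-degenerate. If $K=2$, every $\vartheta^*$ is.*

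In particular, a parameter drawn from the prior is almost surely non-degenerate.

### 2.2 A Poincaré inequality and a log-Sobolev inequality with several levels

Expectations are under $\pi$ unless indicated, and ${\rm Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$.

**Theorem 1.** *For every $\vartheta^*$, with high probability, all symmetric functions $f$ satisfy*
$$
{\rm Var}(f)\le C\sum_{i=0}^n\mathbb E\,{\rm Var}(f\mid z_{-i}).
$$

Since $\pi(c)$ can be exponentially small, Theorem 1 alone yields mixing bounds of order $n^2$. The next result removes the extra factor of $n$, up to logarithms. For a sufficiently large constant $C_0$, put
$$
\mathcal S(h)=\mathbb E\Big[\mathbb 1\big\{\min_{i,k}\rho_k(Y_i)\ge n^{-C_0}\big\}\,{\rm Ent}(h\mid\vartheta)\Big].
$$

**Theorem 2.** *Let $\vartheta^*$ be non-degenerate. With high probability there is a set $\Lambda\subset\mathbb R$ of at most $C$ points such that every $h=h(z)\ge0$ with $\mathbb Eh=1$ satisfies*
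$$
\mathbb E\big[h\,{\rm dist}(\log h,\Lambda)\big]\le C\{\mathcal S(h)+\log n\}.\tag{2}
$$

For $\Lambda=\{0\}$, this would be a defective log-Sobolev inequality. Here there is one additional level for each saddle. Roughly speaking, a distribution that loses entropy slowly must have its log-density close to one of these levels.

## 3 Mixing time results

Let $\mathcal E_P(f)=\mathbb E[f\,(I-P)f]$.

**Theorem 3.** *Let $\vartheta^*$ be non-degenerate and fix $\gamma>0$. With high probability, the following hold for every symmetric $\pi$-invariant kernel $P$, reversible or not.*

*(a) If $P$ acts on $[K]^n$ and $P\ge\gamma P_{\rm MG}$ entrywise, then $t_{\rm mix}(P)\le Cn\log n$.*

*(b) If, for all $f$,*
$$
\mathcal E_P(f)\ge\frac\gamma n\sum_{i=0}^n\mathbb E\,{\rm Var}(f\mid z_{-i}),\tag{3}
$$
*then $t_{\rm mix}((I+P)/2)\le Cn\log^2n$.*

Both hypotheses persist, with a smaller $\gamma$, if other symmetric $\pi$-invariant moves are mixed in with fixed probability less than one. Split-and-merge moves are an example.

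**Theorem 4.** *For every $\vartheta^*$, with high probability, $P_{\rm MG}$, $P_{\rm R}$, $P_{\rm NR}$ and their lazy versions all have mixing time at least $n\log n/C$.*

**Corollary 1.** *Let $\vartheta^*$ be non-degenerate. With high probability, $t_{\rm mix}(P_{\rm MG})$ and $t_{\rm mix}(Q_{\rm R})$ are of order $n\log n$, and*
$$
C^{-1}n\log n\le t_{\rm mix}(Q_{\rm NR})\le Cn\log^2n,\qquad t_{\rm mix}(P_{\rm MG})\le C\,t_{\rm mix}(P_{\rm NR}).
$$

## 4 Asymptotic variance comparison results

In this section $w_k$, $\rho_k$ and $f_k=\phi(\cdot-\theta_k)$ are evaluated at $\vartheta^*$. Let $b:\mathbb R\times[K]\to\mathbb R$ be measurable with polynomial growth. Number the clusters by increasing $\mathbb E[\theta_k\mid c]$, breaking ties by smallest element, and define
$$
g_b(c)=n^{-1/2}\sum_{i=1}^n\{b(Y_i,c_i)-\mathbb E\,b(Y_i,c_i)\}.
$$

Let $\mathbb H$ be the Hilbert space of functions $u(y,k)=u_k(y)$, modulo functions of $y$ alone, with norm
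$$
\|u\|^2=\sum_{k<k'}\int q_*\rho_k\rho_{k'}(u_{k'}-u_k)^2.
$$
Let $s(y,k)=\nabla_\vartheta\log(w_kf_k(y))\in\mathbb R^{2K-1}$, and let $\mathcal I$ be the Fisher information of the mixture. It is invertible because the functions $f_k,f_k'$ are linearly independent. Define the operator
$$
\Sigma u=u+s^\top\mathcal I^{-1}\langle s,u\rangle.
$$
For a pair $e=(k,k')$ with $k<k'$, put
$$
\beta_e=\frac{w_k+w_{k'}}{K-1},\qquad\varepsilon_e=1-\int f_k\wedge f_{k'},\qquad\mu_e(u)=\int(f_k\wedge f_{k'})(u_{k'}-u_k).
$$
Finally, define three quadratic forms on $\mathbb H$:
$$
E_{\rm MG}(u)=\|u\|^2,\qquad E_{\rm R}(u)=\sum_e\frac{\beta_e}2\int(f_k\wedge f_{k'})(u_{k'}-u_k)^2,\qquad E_{\rm NR}(u)=E_{\rm R}(u)+\sum_e\frac{\beta_e\,\mu_e(u)^2}{2\varepsilon_e}.
$$
Write ${\rm Var}(g,P)=\lim_{T\to\infty}T^{-1}{\rm Var}\big(\sum_{t\le T}g(c^{(t)})\big)$ for the stationary chain.

**Theorem 5.** *For every $\vartheta^*$ and each $\bullet\in\{{\rm MG},{\rm R},{\rm NR}\}$,*
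$$
\frac1n{\rm Var}(g_b,P_\bullet)\longrightarrow\sigma_\bullet^2(b):=2\sup_{u\in\mathbb H}\big\{2\langle\Sigma b,u\rangle-E_\bullet(u)\big\}\quad\text{in probability.}
$$

In the limit, lifting therefore adds one rank-one term per pair of clusters. Its coefficient is inversely proportional to the total variation distance $\varepsilon_e$ between the two components.

**Corollary 2.** *If $b\ne0$ in $\mathbb H$, then*
$$
\frac1{2(K-1)}\le\frac{\sigma^2_{\rm MG}(b)}{\sigma^2_{\rm NR}(b)}\le\max_{k<k'}\frac{(w_k+w_{k'})^2}{2w_kw_{k'}\,\varepsilon_{kk'}}.
$$
*For $K=2$, fixed weights and $b=\mathbb 1\{k=1\}$, the ratio is asymptotic to the upper bound as $\theta_2^*-\theta_1^*\to0$.*

In the example of Section 1.3, $\varepsilon\approx0.632$ and the upper bound is about $8.79$.

## 5 Discussion

For the models considered here, the non-reversible sampler can be arbitrarily more efficient than marginal Gibbs when components overlap. The size of the gain is set by the weights and the overlap, and stays bounded as $n$ grows. For a non-degenerate truth, both samplers converge in near-linear time from any initial state.

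Several questions remain open. A factor $\log n$ separates our two bounds for $Q_{\rm NR}$. The near-linear upper bounds exclude a null set of parameters when $K\ge3$, and we have not quantified how their constants depend on $K$ and $\vartheta^*$. Lemma 1 is one-dimensional and uses a known variance, so multivariate and location-scale kernels need other ideas.

## A General results

Throughout the appendices, $n$ is sufficiently large.

**Lemma 3.** *Suppose that on $[-2R,2R]$ either $V'\ge\kappa$ throughout or $V''\ge\kappa$ throughout, where $\kappa>0$. Then, for smooth $g$,*
$$
\int_{-R}^Rg^2e^V\le C_\kappa\int_{-2R}^{2R}(g'^2+R^{-2}g^2)\,e^V.
$$

*Proof.* If $u$ vanishes at $\pm2R$, integration by parts gives
$$
\int V'u^2e^V=-2\int uu'e^V,\qquad\int V''u^2e^V=\int u'^2e^V-\int(u'+V'u)^2e^V.
$$
In either case $\int u^2e^V\le C_\kappa\int u'^2e^V$. Take $u=g\chi$, where $\chi$ is piecewise linear, equals one on $[-R,R]$ and vanishes at $\pm2R$. ∎

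**Lemma 4.** *Let $\nu$ be a law on a finite set with all atoms at least $n^{-C_0}$, and let $p\ge1+1/\log n$. For $h\ge0$,*
$$
\nu(h^p)-\nu(h)^p\ge{\rm Ent}_\nu(h^p)/(C\log n).
$$

*Proof.* Normalize $u=h^p$ so that $\nu(u)=1$. Then $u\le n^{C_0}$. With $r=1/(1+\log n)$, monotonicity of power means gives
$$
\nu(h)^p\le\nu(u^{1-r})^{1/(1-r)}\le\nu(u^{1-r}).
$$
So the left side is at least $\nu(\chi(u))$, where $\chi(x)=(1-r)x+r-x^{1-r}$. We have $\chi(1)=\chi'(1)=0$ and $\chi''(x)\ge1/(Cx\log n)$ on $(0,n^{C_0}]$. Hence $\chi(x)\ge(x\log x-x+1)/(C\log n)$ there. ∎

**Lemma 5.** *Assume (2), with $|\Lambda|\le C$, and $\min_z\pi(z)\ge e^{-n^2}$. Let $P$ be symmetric and $\pi$-invariant, with adjoint $P^*$, and let $p\in[1+1/\log n,2]$. Suppose that all symmetric $h\ge0$ satisfy*
$$
{\rm Var}(P^*h)\le\Big(1-\frac1{Cn}\Big){\rm Var}(h),\qquad\mathbb Eh^p-\mathbb E(P^*h)^p\ge\frac{\mathcal S(h^p)}{Cn\log n}.\tag{4}
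$$
*Then $t_{\rm mix}(P)\le C(p-1)\,n\log^2n$.*

*Proof.* Relabelling the initial state at random does not change the law of the partition, so we may take the initial density symmetric. Add $0$ to $\Lambda$, and let $M$ be a large constant.

We maintain a symmetric $h\ge0$ lying below the density of the chain, and a number $\ell$ with $h\le e^\ell$. Applying $P^*$ preserves these properties, and $\mathbb Eh\le1$ always. Start from the initial density and $\ell=n^2$. While $\ell>17M\log n$, put $d={\rm dist}(\ell,\Lambda)/8$ and perform one of two stages.

*Away from the levels: $d\ge M\log n$.* We always have $\mathbb Eh^p\le e^{(p-1)\ell}$. Suppose that $\mathbb Eh^p>e^{(p-1)(\ell-d)}$, and let $\nu$ have density $\tilde h=h^p/\mathbb Eh^p$. Then
$$
\nu(h<e^{\ell-2d})\le e^{-(p-1)d}\le1/2.
$$
Where $h\ge e^{\ell-2d}$, we have $\log\tilde h\in[\ell-4d,\ell+d]$, and so ${\rm dist}(\log\tilde h,\Lambda)\ge4d$. For $M$ large, (2) gives $\mathcal S(\tilde h)\ge d/C$. By (4), the next step lowers $\log\mathbb Eh^p$ by at least $d/(Cn\log n)$.

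Thus $\mathbb Eh^p\le e^{(p-1)(\ell-d)}$ after at most $C(p-1)n\log n$ steps. Now decrease $\ell$ by $d/2$ and replace $h$ by $h\wedge e^\ell$. The mass discarded is at most $e^{-(p-1)d/2}\le e^{-d/(2\log n)}$.

*Near a level: $d<M\log n$.* Initially ${\rm Var}(h)\le e^\ell$. By (4), after $CMn\log n$ steps we have $\mathbb Eh^2\le2e^\ell n^{-17M}$. Decrease $\ell$ by $16M\log n$ and truncate again. This discards mass at most $2n^{-M}$.

*Counting the stages.* Each point of $\Lambda$ triggers at most one stage of the second kind. For any $x>0$, stages of the first kind with $d\in[x,2x]$ have $\ell$ within $16x$ of $\Lambda$ and lower it by at least $x/2$. There are therefore at most $65|\Lambda|$ of them.

Since $d\le n^2$, there are $O(\log n)$ stages in all. The total mass discarded is at most $C\sum_{j\ge0}e^{-2^jM/2}+o(1)$, which is below $1/8$ for $M$ large.

Once $\ell\le17M\log n$, a further $Cn\log n$ steps give ${\rm Var}(h)\le1/n$. The total variation distance is then at most $\mathbb E(1-h)_+\le1/8+n^{-1/2}$. Summing the durations and using $(p-1)\log n\ge1$ completes the proof. ∎

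## B Estimates on the posterior

This appendix uses Lemma 1, which is proved independently in Section C.1.

### B.1 Compatible allocations and parameters

We work on an event of probability tending to one. On it, $\max_i|Y_i|\le C\sqrt{\log n}$ and the laws of large numbers invoked below hold to the required accuracy.

We also need control of the tails. Put $y_n=\theta_K^*+\sqrt{2\log n}$ and $e(x)=\exp\{-(x-\theta_K^*)^2/2\}$. We require that $\max_iY_i\le y_n+1$ and that, for all integers $x\in[|\theta_K^*|+1,\,y_n-1]$,
$$
\#\{i:Y_i\in[x-1,x]\}\ge\frac{n\,e(x-1)}{Cx},\qquad\sum_i(Y_i-x)_+\le Cn\,e(x).\tag{5}
$$
By Chebyshev's inequality, each of these $O(\sqrt{\log n})$ conditions fails with probability at most $Cx/(ne(x))\le Cx\,e^{-\sqrt{2\log n}}$. We impose the analogous conditions on the left tail.

Write $m_k=nw_k$ and $\hat\theta_k=\sum_{c_i=k}Y_i/(n_k+\tau)$. Let $A$ be the set of pairs $(c,\vartheta)$ such that, for every $k$,
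$$
|m_k-n_k|\le B\sqrt{n_k+1},\qquad m_k\ge(n_k+1)/B,\qquad|\theta_k-\hat\theta_k|\le B/\sqrt{n_k+\tau}.
$$
Given $c$, the weights are Dirichlet with parameters $\alpha+n_k$, and $\theta_k\sim N(\hat\theta_k,1/(n_k+\tau))$. By Chebyshev's inequality and the gamma representation of the Dirichlet law, we can fix $B$ so that
$$
\pi(A\mid c)\ge1/2\quad\text{for every }c.\tag{6}
$$
Conditioning in the other direction, define
$$
a(\vartheta)=\pi(A\mid\vartheta),\qquad\mathcal T=\{a>0\},\qquad J(\vartheta)=1+\log(1/a(\vartheta)).
$$

On $A$ we have $m_k\asymp n_k+1$, and always $(n_k+\tau)\hat\theta_k^2\le\sum_{c_i=k}Y_i^2$. Hence, on $\mathcal T$,
$$
\sum_kw_k\theta_k^2\le C,\qquad|\theta_k|\le C\sqrt{\log n},\qquad w_k\ge\frac1{Bn},\qquad\rho_k(Y_i)\ge n^{-C_0}.\tag{7}
$$
This fixes $C_0$.

Let $\mathcal X$ be the weakly compact set of measures with at most $K$ atoms and second moment bounded by a sufficiently large constant. Jensen's inequality gives $q_G(y)\ge e^{-y^2/2-C(1+|y|)}$ on $\mathcal X$. Define
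$$
\hat L(G)=\frac1n\sum_i\log q_G(Y_i),\qquad\hat D_G(t)=\frac1n\sum_i\frac{\phi(Y_i-t)}{q_G(Y_i)}.
$$
For bounded $t$, the summands and their $t$-derivatives are continuous in $(G,t)$ and dominated by $e^{C(1+|Y_i|)}$. So $\hat L\to L$ uniformly on $\mathcal X$, and $\hat D_G\to D_G$ with two derivatives, uniformly on $\mathcal X$ and bounded sets of $t$.

Moreover, $\phi(y-t)\le e^{\lambda^2/2+\lambda|t|-\lambda|y|}$ for every $\lambda>0$. Taking $\lambda$ large and applying the law of large numbers gives
$$
\hat D_G(t)\le e^{C(1+|t|)}\qquad(G\in\mathcal X,\ t\in\mathbb R).\tag{8}
$$

### B.2 The neighbourhood of the truth

Fix a small ball $\mathcal B$ around $\vartheta^*$. Since $\mathcal I$ is positive definite, the posterior density of $\vartheta$ is $n/C$-strongly log-concave on $\mathcal B$. Call $c$ *good* if $\hat\vartheta(c)=(n_k/n,\hat\theta_k)_k$ lies in a relabelled copy of $\mathcal B$. Then
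$$
\pi(c\text{ is not good})\le e^{-n/C}.\tag{9}
$$

Indeed, by (6) this probability is at most twice that of $\vartheta$ lying in $\mathcal T$ but outside all copies of the ball of half the radius. On that set $\hat L\le L(G^*)-1/C$, by identifiability and compactness. Comparison with a small ball around $\vartheta^*$ gives (9).

The same argument applies to smaller balls. Concentration of $\vartheta$ given $c$ then shows that $\vartheta$ also lies in a copy of $\mathcal B$, except with exponentially small probability.

### B.3 The neighbourhood of a saddle

Let $G_0$ be a saddle with atoms $t_1<\dots<t_j$. By Lemma 1, we can choose $\delta,\kappa\in(0,1)$ such that:

- the intervals $[t_l-2\delta,t_l+2\delta]$ are disjoint and lie in $(\theta_1^*,\theta_K^*)$;
- $D_{G_0}''\ge2\kappa$ on these intervals;
- $D_{G_0}\ge1+2\kappa$ at distance more than $\delta$ from the atoms.

The components with $|\theta_k-t_l|\le\delta$ form *group* $l$. The remaining ones are *outer*, and form a set $O$. Put
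$$
m_O=\sum_{k\in O}m_k,\qquad\rho_O=\sum_{k\in O}\rho_k,\qquad N=\sum_i\rho_O(Y_i),\qquad Z=-\sum_i\log(1-\rho_O(Y_i)).
$$
Note that $N\le Z$.

**Lemma 6.** *With high probability, the following hold for all $\vartheta\in\mathcal T$.*

*(a) For each fixed $M$ and all $k$ with $|\theta_k|\le M$,*
$$
m_k\big\{(\hat D_G(\theta_k)-1)^2+\hat D_G'(\theta_k)^2\big\}\le CJ.
$$
*Moreover, $J\ge n/C$ if $G$ lies outside a fixed neighbourhood of the stationary measures.*

*(b) Each saddle has a neighbourhood on which*
$$
Z+\sum_{k\in O}m_k(1+|\theta_k|)\le CJ,
$$
*and on which $m_k(\theta_k-\theta_{k'})^2\le CJ$ whenever $k,k'$ share a group and $m_k\le m_{k'}$.*

*(c) If $\vartheta^*$ is non-degenerate, there is a set $\Lambda$ of at most $C$ points, not depending on $\vartheta$, such that the posterior density satisfies*
$$
{\rm dist}(-\log\pi(\vartheta),\Lambda)\le C(J+\log n).
$$

*Proof of (a).* For $r\in\{0,1\}$, let $X=\sum_{c_i=k}(Y_i-\theta_k)^r$. Given $\vartheta$, this is a sum of independent terms, with mean $m_k\hat D_G(\theta_k)$ or $m_k\hat D_G'(\theta_k)$. Its centred log-moment generating function is at most $Cm_k\lambda^2$ for $|\lambda|\le1$.

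Let $d$ be $|\hat D_G(\theta_k)-1|$ or $|\hat D_G'(\theta_k)|$ respectively, so that $d\le C$. On $A$, the variable $X$ is at distance at least $m_kd-C\sqrt{m_k}$ from its mean. Chernoff's bound with $|\lambda|=d/C$ gives $m_kd^2\le CJ$.

Outside a neighbourhood of the stationary measures, some $k$ has $w_k\ge1/C$ and $|D_G(\theta_k)-1|+|D_G'(\theta_k)|\ge1/C$. Otherwise compactness would produce a stationary limit point. This $\theta_k$ is bounded by (7), so $J\ge n/C$.

*Proof of (b).* Let $q_{\rm in}=\sum_{k\notin O}w_k\phi(\cdot-\theta_k)$. We first show that, for $M$ large,
$$
N\ge m_k|\theta_k|\quad\text{whenever }|\theta_k|>M.\tag{10}
$$
Suppose $\theta_k>M$; the other sign is analogous. Take $c$ with $(c,\vartheta)\in A$, and let $x=\lfloor\hat\theta_k\rfloor-2$. Then $x\le y_n-1$ and $|x-\theta_k|\le C$. Since $2(n_k+\tau)\le\sum_i(Y_i-x)_+$, (5) gives
$$
m_k\le Cn\,e(x-1)\,e^{-x}.
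$$
For $y\in[x-1,x]$ we have $w_k\phi(y-\theta_k)\ge m_k/(Cn)$. We also have $q_{\rm in}(y)\le Ce(x-1)e^{-\delta x}$, because all grouped means lie below $\theta_K^*-\delta$. Summing over the observations in this interval,
$$
N\ge\frac{n\,e(x-1)}{Cx}\min\Big\{1,\frac{m_ke^{\delta x}}{n\,e(x-1)}\Big\}\ge\frac{m_ke^{\delta x}}{Cx}.
$$
This proves (10).

Enlarge $M$ so that $(1+\kappa)^{-1}+K/M<1$. Choose the neighbourhood so that:

- $\hat D_G''\ge\kappa$ within $2\delta$ of the atoms;
- $\hat D_G\ge1+\kappa$ at the points of $[-M,M]$ farther than $\delta$ from the atoms;
- each group has at least half the weight of its atom.

The outer components with $|\theta_k|\le M$ contribute at least $(1+\kappa)m_k$ each to $N$. Together with (10), this gives
$$
m_O\le\Big(\frac1{1+\kappa}+\frac KM\Big)N,\qquad\sum_{k\in O}m_k(1+|\theta_k|)\le CN.
$$
Given $\vartheta$, the count $\sum_{k\in O}n_k$ is a sum of independent indicators with mean $N$. On $A$ it is at most $m_O+C\sqrt{m_O}$. The lower-tail Chernoff bound therefore gives $N\le CJ$.

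To bound $Z$, apply (8) to the normalized version of $q_{\rm in}$. It gives $\sum_iw_k\phi(Y_i-\theta_k)/q_{\rm in}(Y_i)\le m_kx_k$, where $x_k=e^{C(1+|\theta_k|)}$. Hence
$$
\mathbb E\Big[\prod_{k\in O}x_k^{-n_k}\,\Big|\,\vartheta\Big]=e^{-Z}\prod_i\Big(1+\sum_{k\in O}\frac{w_k\phi(Y_i-\theta_k)}{x_k\,q_{\rm in}(Y_i)}\Big)\le e^{-Z+m_O}.
$$
Since $n_k\le Bm_k$ on $A$, Markov's inequality gives
$$
Z\le\log(1/a)+C\sum_{k\in O}m_k(1+|\theta_k|)\le CJ.
$$

Finally, within a group we have $\kappa|\theta_k-\theta_{k'}|\le|\hat D_G'(\theta_k)|+|\hat D_G'(\theta_{k'})|$. Part (a) gives the last claim.

*Proof of (c).* Non-degenerate critical points are isolated, so by Lemma 1 there are finitely many stationary measures. Fix one of them, $G_0$, with $j$ atoms.

Near $G_0$, on the manifold of $j$-atom measures, $\hat L\to L$ with two derivatives. So $\hat L$ has a critical point $\hat G_0$ there, and on a fixed neighbourhood
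$$
|\hat L(\bar G)-\hat L(\hat G_0)|\le C|\nabla\hat L(\bar G)|^2.\tag{11}
$$
We claim that $n|\hat L(G)-\hat L(\hat G_0)|\le CJ$ for $G$ near $G_0$. If $G_0=G^*$, this follows from (a) and (11).

If $G_0$ is a saddle, form $\bar G$ by deleting the outer components, merging each group at its weighted mean $\bar\theta_l$, and renormalizing. By (b),
$$
U:=m_O+\sum_l\sum_{k\in\text{group }l}m_k(\theta_k-\bar\theta_l)^2\le C\min(J,n).
$$
In a Taylor expansion around each $\bar\theta_l$ the linear terms cancel. Therefore
$$
|q_{\rm in}/q_{\bar G}-1|+|q_{\bar G}/q_{\rm in}-1|\le(U/n)\,e^{C(1+|y|)}.
$$
Since $q_{\rm in}=(1-\rho_O)q_G$, it follows that
$$
n|\hat L(G)-\hat L(\bar G)|\le Z+CU\le CJ.
$$
It also follows that $|q_{\bar G}/q_G-1|\le\rho_O+(U/n)e^{C(1+|y|)}$. By Cauchy–Schwarz, on bounded sets,
$$
|\hat D_G-\hat D_{\bar G}|+|\hat D_G'-\hat D_{\bar G}'|\le C\big(\sqrt{N/n}+U/n\big)\le C\sqrt{J/n}.
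$$

The heaviest component $k$ of group $l$ has $m_k\ge n/C$. So $|\theta_k-\bar\theta_l|$, $|\hat D_G(\theta_k)-1|$ and $|\hat D_G'(\theta_k)|$ are all at most $C\sqrt{J/n}$. The same bound then holds for $|\hat D_{\bar G}(\bar\theta_l)-1|$ and $|\hat D_{\bar G}'(\bar\theta_l)|$, and hence for $|\nabla\hat L(\bar G)|$. Now (11) proves the claim.

Outside these neighbourhoods, $J\ge n/C$ and $|\hat L|\le C$, so the claimed bound holds there too. By (7), the log prior density is $O(\log n)$ on $\mathcal T$. It remains to take $\Lambda=\{\log p(Y)-n\hat L(\hat G_0)\}$, where $p(Y)$ is the marginal likelihood and $G_0$ ranges over the stationary measures. ∎

## C Proofs

### C.1 Proof of Lemma 1

We use two classical facts about exponential sums.

- A nonzero sum $\sum_lP_l(y)e^{t_ly}$ with polynomial coefficients has fewer than $\sum_l(1+\deg P_l)$ real zeros, counted with multiplicity.
- If the coefficients are constants and the $t_l$ are increasing, the number of real zeros is at most the number of sign changes of the coefficients.

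The first implies the variation diminishing property: if a nonzero analytic function $u$ of at most exponential growth has $r$ sign changes, then $u*\phi$ has at most $r$ real zeros, with multiplicity. Indeed, $r+1$ zeros would make $u\phi$ orthogonal to an $(r+1)$-dimensional space of such sums. A nonzero element of that space vanishing at the sign changes of $u$ changes sign exactly there, which contradicts orthogonality.

Let $G\ne G^*$ have $j\le K$ atoms. The function $(q_*-q_G)/\phi$ is an exponential sum whose coefficients have the signs of the masses of $G^*-G$. At most $j$ are negative and at most $K$ are positive. Thus $D_G-1=(q_*/q_G-1)*\phi$ has at most $\min(2j,\,j+K-1)$ zeros.

At a saddle, the atoms already supply $2j$ zeros. So $j<K$, each atom is exactly a double zero, and there are no other zeros. Moreover, $2j$ sign changes require a negative coefficient at every atom of $G$ and positive coefficients at both extremes.

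Hence the atoms lie in $(\theta_1^*,\theta_K^*)$, so $q_*/q_G$ and $D_G$ tend to infinity in both directions. As $D_G-1$ never changes sign, it is positive away from the atoms, and $D_G''>0$ at them.

Finally, let $j$-atom saddles converge weakly to a measure $G$ with $j'\le j$ atoms. Their gradient functions are entire and converge locally uniformly. By Hurwitz's theorem, $D_G-1$ has at least $2j$ real zeros. This forces $j'=j$, and $G$ is a saddle by continuity. ∎

### C.2 Proof of Lemma 2

If $K=2$, a saddle has one atom, and the second derivative of $t\mapsto L(\delta_t)$ is $-1$.

In general, fix $j<K$ and consider the smooth map $(G,\vartheta^*)\mapsto\nabla L(G)\in\mathbb R^{2j-1}$. By the parametric form of Sard's theorem, it suffices to show that its derivative in $\vartheta^*$ is onto at every zero.

Suppose it is not. Then some nonzero directional derivative $u$ of $\log q_G$ is orthogonal to $q_*$ and to all first derivatives of $q_*$ in $\vartheta^*$. So $u*\phi$ vanishes to second order at each $\theta_k^*$, which gives $2K$ zeros. But $uq_G/\phi$ has the form $\sum_{l\le j}(a_l+b_ly)e^{t_ly}$, so $u$ has at most $2j-1$ sign changes. This contradicts the variation diminishing property. ∎

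### C.3 Proof of Theorem 1

Put $\mathcal D=\mathbb E\,{\rm Var}(f\mid\vartheta)$. The coordinates of $z$ are independent given $\vartheta$, so the Efron–Stein inequality gives
$$
\mathcal D\le\sum_i\mathbb E\,{\rm Var}(f\mid z_{-i},\vartheta)\le\sum_i\mathbb E\,{\rm Var}(f\mid z_{-i}).
$$
It therefore suffices to prove ${\rm Var}(f)\le C\mathcal D$.

Let $g=\mathbb E[f\mid\vartheta]$. Subtract a constant from $f$ so that $g$ has mean zero on $\mathcal B$, and hence by symmetry on each copy of $\mathcal B$. With $\Omega=\{a\ge1/16\}$, (6) gives
$$
\mathbb Ef^2\le2\,\mathbb E[f^2\mathbb 1_A]\le4\mathcal D+4\,\mathbb E[g^2a]\le4\mathcal D+4\,\mathbb E[g^2\mathbb 1_\Omega]+\tfrac14\mathbb Ef^2.\tag{12}
$$
For any directional derivative $\partial$ in $\vartheta$, Cauchy–Schwarz gives
$$
(\partial g)^2\le{\rm Var}(f\mid\vartheta)\,{\rm Var}(\partial\log\pi(c,\vartheta)\mid\vartheta).\tag{13}
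$$

On $\mathcal B$, the last factor is at most $Cn$ for unit directions. Strong log-concavity gives a Poincaré constant $C/n$ on $\mathcal B$ (Bakry et al., 2014). So the copies of $\mathcal B$ contribute at most $C\mathcal D$ to $\mathbb E[g^2\mathbb 1_\Omega]$.

Let $\Omega'$ be the rest of $\Omega$. There $J\le C$, so by Lemma 6(a), $G$ is uniformly within $o(1)$ of the set of saddles. Cover that compact set by finitely many neighbourhoods from Lemma 6(b). On $\Omega'$, outer components have $m_k\le C$, and all means are bounded because $m_k\ge1/B$. We choose large constants $R$, $m_0$ and $R'$, in this order.

*Case 1: all $m_k>m_0$.* There are no outer components. Since $j<K$, two components $k,k'$ share a group, say with $m_k\le m_{k'}$. Hold their weighted mean $\bar\theta$ and all other parameters fixed, and write
$$
\theta_k=\bar\theta+u/\sqrt{m_k},\qquad\theta_{k'}=\bar\theta-u\sqrt{m_k}/m_{k'}.
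$$
By Lemma 6(b), the original point has $|u|\le R$. On the segment $|u|\le2R$, both means stay within $2\delta$ of their atom if $m_0$ is large, and $G$ changes by $o(1)$.

The log posterior density $V(u)$ on this segment satisfies
$$
V''\ge\hat D_G''(\theta_k)+\frac{m_k}{m_{k'}}\hat D_G''(\theta_{k'})-\frac{Cm_k(\theta_k-\theta_{k'})^2}n-\frac{2\tau}{m_0}\ge\frac\kappa2,
$$
since $m_k(\theta_k-\theta_{k'})^2\le16R^2$. The last factor in (13) is bounded for $\partial_u$.

Apply Lemma 3, integrate over the segments meeting this part of $\Omega'$, and sum over pairs. The contribution to $\mathbb E[g^2\mathbb 1_\Omega]$ is at most $C\mathcal D+C'R^{-2}\mathbb Ef^2$, with $C'$ independent of $R$ and $m_0$.

*Case 2: some $m_k\le m_0$.* Let $k'$ be the heaviest component. Hold $w_k+w_{k'}$ and all other parameters fixed, and use the coordinate $u=\log m_k$. The original point has $|u|\le R'$.

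On the segment $|u|\le2R'$, the quantity $m_k$ is bounded and $G$ changes by $o(1)$. Lemma 1 gives $\hat D_G(\theta_k)\ge1-o(1)$, and Lemma 6(a) gives $\hat D_G(\theta_{k'})=1+o(1)$. So the log density of $u$ satisfies
$$
V'=\alpha+m_k\{\hat D_G(\theta_k)-\hat D_G(\theta_{k'})\}-(\alpha-1)m_k/m_{k'}\ge\alpha/2.
$$
The last factor in (13) is bounded in terms of $R'$. Lemma 3 bounds this contribution by $C\mathcal D+C'R'^{-2}\mathbb Ef^2$, with $C'$ independent of $R'$.

For $R$ and $R'$ large, (12) becomes $\mathbb Ef^2\le C\mathcal D+\frac12\mathbb Ef^2$. Since ${\rm Var}(f)\le\mathbb Ef^2$, the theorem follows. ∎

### C.4 Proof of Theorem 2

Let $\nu(z,\vartheta)=h(z)\pi(z,\vartheta)$ and $r=h/\mathbb E[h\mid\vartheta]$. Then $r$ is the density of $\nu(\cdot\mid\vartheta)$ with respect to $\pi(\cdot\mid\vartheta)$, and
$$
\log h=\log r+\log\nu(\vartheta)-\log\pi(\vartheta).\tag{14}
$$
By (7), $\mathbb E_\nu[\mathbb 1_{\mathcal T}\log r]\le\mathcal S(h)$. We need three estimates.

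First, $x\log x\ge-1/e$ gives $\mathbb E_\nu[\mathbb 1_{\mathcal T}|\log r|]\le\mathcal S(h)+1$.

Second, the data processing inequality for the event $A$, conditionally on $\vartheta$, gives
$$
\nu(A\mid\vartheta)\log(1/a)\le\mathbb E_\nu[\log r\mid\vartheta]+\log2.
$$
Hence $\mathbb E_\nu[\mathbb 1_AJ]\le\mathcal S(h)+2$.

Third, on $\mathcal T$ we have $\nu(\vartheta)\le\max_c\pi(\vartheta\mid c)\le n^C$. This holds because the Dirichlet density is then a multinomial probability times a polynomially bounded factor. Also, $\mathcal T$ has volume at most $C(\log n)^{K/2}$. Splitting according to whether $\nu(\vartheta)\ge1/n$ gives $\mathbb E_\nu[\mathbb 1_{\mathcal T}|\log\nu(\vartheta)|]\le C\log n$.

By (6), $\nu(A\mid z)\ge1/2$. Combining this with (14) and Lemma 6(c),
$$
\tfrac12\,\mathbb E_\nu\,{\rm dist}(\log h,\Lambda)\le\mathbb E_\nu\big[\mathbb 1_A\{|\log r|+|\log\nu(\vartheta)|+C(J+\log n)\}\big]\le C\{\mathcal S(h)+\log n\}.\qquad∎
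$$

### C.5 Proof of Theorem 3

By Section B.2, $\pi(\mathcal B)\ge1/C$, and on $\mathcal B$ every $\rho_k(Y_i)\ge n^{-C}$. So $\min_z\pi(z)\ge e^{-n^2}$, and it remains to check (4).

(a) Take $p=1+1/\log n$. Jensen's inequality gives
$$
\mathbb E(P_{\rm MG}h)^p\le\frac1n\sum_{i=1}^n\mathbb E\big[\mathbb E[h\mid c_{-i},\vartheta]^p\big].
$$
Apply Lemma 4 conditionally on $(c_{-i},\vartheta)$, on the event appearing in $\mathcal S$. Tensorization of entropy for the product measure $\pi(\cdot\mid\vartheta)$ then gives the second inequality in (4) for $P_{\rm MG}$.

Since $P_{\rm MG}$ is an average of orthogonal projections, ${\rm Var}(P_{\rm MG}h)\le{\rm Var}(h)-\mathcal E_{P_{\rm MG}}(h)$. Theorem 1 gives the first inequality.

Write $P=\gamma P_{\rm MG}+(1-\gamma)P'$, where $P'$ is $\pi$-invariant. Both inequalities pass to $P$ by convexity, and Lemma 5 applies.

(b) Take $p=2$ and $Q=(I+P)/2$. Expanding the square gives
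$$
\mathbb Eh^2-\mathbb E(Q^*h)^2\ge\mathcal E_P(h)/2.
$$
By (3) and Theorem 1, the right side is at least ${\rm Var}(h)/(Cn)$. By (3), Lemma 4 and tensorization, it is also at least $\mathcal S(h^2)/(Cn\log n)$. Apply Lemma 5 to $Q$. ∎

### C.6 Proof of Theorem 4

Choose disjoint sets $I_1,I_2\subset\{i:|Y_i|\le n^{-1/2}\}$ of equal size $m\asymp\sqrt n$. Define $X\in\mathbb R^K$ by
$$
X_k=\#\{i\in I_1:c_i=k\}-\#\{i\in I_2:c_i=k\}.
$$
Its norm $|X|$ depends only on the partition. Given $\vartheta$ in a copy of $\mathcal B$, each $X_k$ has mean $O(1)$ and variance $O(m)$. Hence $\pi(|X|\le n^{1/3})\to1$.

Start the chain from $\pi$ conditioned on $c=1$ on $I_1$ and $c=2$ on $I_2$, so that $|X|=\sqrt2\,m$. This event has probability at least $e^{-Cm}$. By invariance and (9), the chain is good throughout its first $n^2$ steps with probability $1-o(1)$.

In a good state, a point of $I_1\cup I_2$ in cluster $k$ moves to $k'$ with probability $(\lambda_{kk'}+O(n^{-1/2}))/n$. Here $\lambda_{kk'}\le C$ depends on the state and the sampler, but not on the point. The increment $\Delta X$ therefore satisfies, conditionally on the current state,
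$$
|\mathbb E\,\Delta X|\le C(|X|+1)/n,\qquad\mathbb E|\Delta X|^2\le Cm/n,\qquad|\Delta X|\le2.
$$

While $|X|>n^{1/3}$, Taylor's formula shows that the expectation of $1/|X|$ grows by a factor at most $1+C/n$ per step. By optional stopping, the probability of reaching $|X|\le n^{1/3}$ by time $t\le n^2$ is at most $Ce^{Ct/n}n^{-1/6}+o(1)$. This tends to zero for $t\le n\log n/C'$ with $C'$ large. ∎

### C.7 Proof of Corollary 1

By (1), $Q_{\rm R}\ge P_{\rm MG}/(4K-4)$ entrywise. Given Theorems 3 and 4, it remains to check (3) for $P_{\rm NR}$. We have
$$
\mathcal E_{P_{\rm NR}}(f)=\mathbb Ef^2-\mathbb E(Ff)^2+\mathcal E_{\bar P}(Ff)\ge\frac\xi n\,\mathbb E\,{\rm Var}(f\mid c)+\mathcal E_{\bar P}(Ff).\tag{15}
$$
For fixed $v$, the kernel $\bar P$ crosses each edge $\{c,c'\}$ in exactly one direction, with twice the transition probability of $P_{\rm R}$. Discarding the velocity flips,
$$
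\mathcal E_{\bar P}(Ff)\ge\mathbb E_v\,\mathcal E_{P_{\rm R}}(Ff(\cdot,v))\ge(1-\xi/n)^2\,\mathbb E_v\,\mathcal E_{P_{\rm R}}(f(\cdot,v)).
$$
The last step decomposes $f$ into its average over $v$ and the remainder. Now (1) gives (3). This argument does not use non-degeneracy. ∎

### C.8 Proof of Theorem 5

Here $o(1)$ denotes a function whose $L^2(\pi)$ norm tends to zero in probability. The explicit functions below are bounded by a power of $n$, so by (9) we may ignore states that are not good. We use the ordered labelling, which a single move from a good state does not change.

*The forms are equivalent to the norm.* We have $q_*\rho_k\rho_{k'}\le(w_k+w_{k'})(f_k\wedge f_{k'})$. For the other direction, centre $u$ so that $\sum_k\rho_ku_k=0$, which gives $\|u\|^2=\sum_k\int w_kf_ku_k^2$. Cauchy–Schwarz gives
$$
\mu_e(u)^2\le(1-\varepsilon_e)\int(f_k\wedge f_{k'})(u_{k'}-u_k)^2,\qquad(u_{k'}-u_k)^2\le\frac{w_k+w_{k'}}{w_kw_{k'}}\,(w_ku_k^2+w_{k'}u_{k'}^2).
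$$
Each label belongs to $K-1$ pairs, so
$$
\frac{\|u\|^2}{2(K-1)}\le E_{\rm R}(u)\le E_{\rm NR}(u)\le\max_e\frac{(w_k+w_{k'})^2}{2w_kw_{k'}\varepsilon_e}\,\|u\|^2.\tag{16}
$$
Thus each form is represented by a bounded operator with bounded inverse, which we also call $E_\bullet$. The operator $\Sigma\ge I$ has the same property.

*Step 1: linearization.* Conditionally on $\mathcal B$, the covariance of $\sqrt n(\vartheta-\vartheta^*)$ tends to $\mathcal I^{-1}$, and all its moments are bounded in probability. This follows from the Bernstein–von Mises theorem (van der Vaart, 1998, Ch. 10) and strong log-concavity.

Given $\vartheta$, the statistic $g_b$ is a sum of independent terms. Its conditional variance tends to $\|b\|^2$. Its conditional mean is a constant plus $\langle b,s\rangle^\top\sqrt n(\vartheta-\vartheta^*)+o(1)$. So the moments of $g_b$ are bounded in probability, and
$$
\mathbb E[g_bg_u]\to\langle\Sigma b,u\rangle.\tag{17}
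$$

Call a statistic *linear* if it equals $g_u+o(1)$ for a fixed $u$ of polynomial growth, plus a constant that is bounded in probability. By the delta method, the coordinates of $\sqrt n(\hat\vartheta(c)-\vartheta^*)$ are linear.

Let $\Psi(y,k;\vartheta)$ be bounded, Lipschitz in $\vartheta\in\mathcal B$ with constant $C(1+|y|)$, and differentiable at $\vartheta^*$ for almost every $y$. Then
$$
n^{-1/2}\sum_i\Big\{\Psi(Y_i,c_i;\hat\vartheta(c))-\sum_k\int w_kf_k\,\Psi(\cdot,k;\vartheta^*)\Big\}\quad\text{is linear.}\tag{18}
$$
Indeed, the remainder of its first-order expansion is at most $\sqrt n|\hat\vartheta-\vartheta^*|\,n^{-1}\sum_i\omega(Y_i,|\hat\vartheta-\vartheta^*|)$. Here $\omega(y,r)\le C(1+|y|)$, and $\omega(y,r)\downarrow0$ as $r\downarrow0$ for almost every $y$. So the remainder is $o(1)$.

Up to an error $O((1+Y_i^2)/n)$, $n$ times the probability of moving $i$ from $k$ to $k'$ is such a function $\Psi$, evaluated at $\hat\vartheta(c)$. For $P_{\rm MG}$ it is $\rho_{k'}$. For $\bar P$ with orientation $k\to k'$ it is $(\beta_e/w_k)\min(1,f_{k'}/f_k)$, and for $P_{\rm R}$ it is half of that.

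*Step 2: the reversible kernels.* Let $u$ be bounded. By (18), $n(I-P_\bullet)g_u$ is linear, because the population term vanishes by detailed balance. It has mean zero, so it equals $g_{b'}+o(1)$ for some $b'$.

The transition probabilities above give $n\,\mathbb E[g_{u'}(I-P_\bullet)g_u]\to\langle E_\bullet u,u'\rangle$ for bounded $u'$. Comparing with (17) shows that $\Sigma b'=E_\bullet u$.

*Step 3: the non-reversible kernel.* We add a corrector, as is standard in homogenization:
$$
\varphi=g_u+n^{-1/2}\sum_e\frac{\mu_e(u)}{2\varepsilon_e}\,v_e.
$$
When pair $e$ is selected, the expected increment of $\sqrt n\,g_u$ tends to $v_e\mu_e(u)$, and that of $v_e$ tends to $-2\varepsilon_ev_e$. These leading terms cancel in $\varphi$. The refreshments change $P_{\rm NR}\varphi$ by only $O(n^{-3/2})$. Applying (18) to each orientation gives
$$
n(I-P_{\rm NR})\varphi=g_{b'}+\sum_ev_eX_e(c)+o(1),\tag{19}
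$$
for some $b'$ and linear statistics $X_e$.

To identify $b'$, pair (19) with $g_{u'}$. Averaging $\bar P$ over $v$ gives $P_{\rm R}$, so the term $g_u$ contributes $\langle E_{\rm R}u,u'\rangle$ in the limit. The adjoint of $\bar P$ moves $c$ as $\bar P$ does with all orientations reversed. Thus
$$
\sqrt n\,(I-\bar P^*)g_{u'}=\sum_e\beta_ev_e\mu_e(u')+o(1),
$$
and the corrector contributes $\sum_e\beta_e\mu_e(u)\mu_e(u')/(2\varepsilon_e)$. Hence $\Sigma b'=E_{\rm NR}u$.

*Step 4: the Poisson equation.* Let $\psi$ be the mean-zero solution of $n(I-P_\bullet^*)\psi=g_b$. It is symmetric, and
$$
{\rm Var}(g_b,P_\bullet)=2n\,\mathbb E[\psi g_b]-\mathbb Eg_b^2.
$$
All three kernels satisfy (3), and $n\mathcal E_{P_\bullet}(\psi)=\mathbb E[\psi g_b]$. By Theorem 1, $\mathbb E\psi^2$ and $n\mathcal E_{P_\bullet}(\psi)$ are at most $C$ with high probability.

For $P_{\rm NR}$, each $v_e$ flips with probability at least $1/C$ on a set of allocations of probability $1-o(1)$. By (15), the part of $\psi$ that is odd in $v_e$ has $L^2$ norm $O(n^{-1/2})$ on this set. Off this set $X_e$ is $o(1)$, by the moment bounds of Step 1. So $\mathbb E[\psi v_eX_e]\to0$.

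In all three cases, with $\varphi=g_u$ for the reversible kernels, we obtain
$$
\mathbb E[\psi g_{b'}]=\mathbb E[g_b\varphi]+o(1)\to\langle\Sigma b,u\rangle.
$$
Finally, let bounded functions $u$ approach $E_\bullet^{-1}\Sigma b$ in $\mathbb H$. Then $b'\to b$, and (17) with $\mathbb E\psi^2\le C$ gives
$$
\mathbb E[\psi g_b]\to\langle\Sigma b,E_\bullet^{-1}\Sigma b\rangle=\sigma_\bullet^2(b)/2.\qquad∎
$$

### C.9 Proof of Corollary 2

The two bounds follow from (16). For $K=2$, put
$$
h=q_*\rho_1\rho_2,\qquad m=f_1\wedge f_2,\qquad\zeta=h\,\{(\Sigma b)_1-(\Sigma b)_2\}.
$$
Solving the quadratic problems in Theorem 5 gives
$$
\sigma_{\rm MG}^2=2\int\frac{\zeta^2}h,\qquad\sigma_{\rm NR}^2=4\int\frac{\zeta^2}m-4\Big(\int\zeta\Big)^2.
$$

Use the coordinates $(w_1,\theta_1,\theta_2)$. These expressions are translation invariant, so take $\theta_1^*=0$ and $\theta_2^*=\Delta$. For $b=\mathbb 1\{k=1\}$ we have $b=w_1w_2\,s^\top e_1$ in $\mathbb H$. The complete-data information is $\mathcal I+\langle s,s^\top\rangle={\rm diag}(1/(w_1w_2),w_1,w_2)$, so $\Sigma b=s^\top\mathcal I^{-1}e_1$.

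The vector $\mathcal I^{-1}e_1$ is proportional to the minimizer $x=(1,x_1,x_2)$ of $x^\top\mathcal Ix$. The trial vector $(1,\Delta,\Delta)$ shows that the minimum is $O(\Delta^4)$. By Cauchy–Schwarz, the derivatives along $x$ of the first two moments of the mixture are $O(\Delta^2)$:
$$
-\Delta+w_1x_1+w_2x_2=O(\Delta^2),\qquad-\Delta^2+2w_2\Delta x_2=O(\Delta^2).
$$
Hence $x_1,x_2=O(\Delta)$.

After rescaling, it follows that $\zeta=m(1+r)$ with $|r(y)|\le C\Delta(1+|y|)$. Since $\int m=1-\varepsilon$ and $\varepsilon\asymp\Delta$, the rescaled variances satisfy $\sigma_{\rm NR}^2=4\varepsilon+O(\Delta^2)$ and $\sigma_{\rm MG}^2\to2/(w_1w_2)$. Their ratio $\sigma_{\rm MG}^2/\sigma_{\rm NR}^2$ is therefore asymptotic to $1/(2w_1w_2\varepsilon)$. ∎
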